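\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times,natbib}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathcal{S}^{d-1}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\begin{center}
{\LARGE Sharp Breakdown Points for\\[2mm] Modal Principal Component Analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Keywords:} principal component analysis, robust statistics, breakdown point

\begin{center}{\bf Abstract}\end{center}
Modal principal component analysis (MPCA) extracts minor components one at a time by maximizing the peak of a kernel density estimate of the projected data. Sando and Hino bounded the breakdown point of its first minor component from below, assuming a known center. This study gives two-sided bounds for every component and every principal subspace, for any dataset and any error angle, with known or estimated center. In dimension $d$, the least number of outliers that causes the error lies between $\Delta$ and $4\Delta+16d$, where $\Delta$ is an explicit functional of the clean data. For the first component the number is determined exactly, and for later components the factor $4$ cannot be reduced. Under a spiked Gaussian model, the breakdown point of the principal subspace is asymptotic to an explicit constant times $1/d$, whereas a max--min version of MPCA has a breakdown point bounded away from zero. We also improve the convergence rate of the MPCA objective function to one that is minimax optimal in both the sample size and the dimension.

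\section{Introduction}
Principal component analysis (PCA) can be driven to an arbitrary answer by a single outlier. Projection-pursuit methods address this by replacing the variance with a robust index and optimizing it over one direction after another \citep{Li1985,Croux2005}. The modal PCA (MPCA) of \citet{Sando2020} is such a method, and its index is the height of a kernel density estimate at the mode. Their main result is a lower bound of the breakdown point (LBBP) that can be evaluated from the clean data. It covers only the first minor component with a known center, and it comes with no upper bound. Dimension reduction to rank $r$ uses $d-r$ minor components, so the LBBP does not describe the subspace that MPCA usually outputs.

As \citet{Tyler2005} stressed, the breakdown point of a scale or scatter estimator says nothing by itself about the associated directions. For subspaces, \citet{Han2025} proved lower bounds on the breakdown point of winsorized PCA in terms of eigenvalue gaps. \citet{Roy2023} gave an asymptotic lower bound for PCA based on the density power divergence, and \citet{Hubert2026} gave upper bounds under cellwise contamination.

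Exact results are available for estimators defined by a single optimization of a bounded loss. \citet{Huber1984} found the finite-sample breakdown point of redescending location estimators; see also \citet{Chen2004}. The closest work on directions is that of \citet{Zamar1992}, who characterized the maximum bias of orthogonal regression M-estimators over contamination neighborhoods of a model. The first minor component of MPCA is an estimator of this type, and our formula for it is a finite-sample, distribution-free counterpart of his result.

Later components are harder, because outliers change the constraints of the later steps as well as their objective. The accumulation of errors over such steps has been studied for quadratic objectives with inexact solvers \citep{Liao2023,Jambulapati2024}. For a breakdown point, one has to decide in addition which sequences of errors a \emph{single} set of outliers can produce. We know of no earlier matching bounds for the later components of a sequential robust PCA method. Our contributions are as follows.
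\begin{itemize}
\item We determine the breakdown number of every component and subspace of MPCA up to a factor $4$ and an additive term $16d$, and we give an exact formula for the first component (Theorem~\ref{theo:main}). The LBBP is a special case of the lower bound.
\item We evaluate the bounds for Gaussian data with an arbitrary spectrum (Theorem~\ref{theo:gauss}). For a spiked spectrum we find the exact asymptotic breakdown point, which proves that the factor $4$ is optimal (Theorem~\ref{theo:spike}). A modification of MPCA improves this breakdown point by a factor of order $d$.
\item \citet{Sando2020} showed that the objective function converges at every polynomial rate slower than $n^{-1/4}$, and left an improvement open. We show that the minimax rate under their smoothness condition is $(d\log(n/d)/n)^{1/3}$ (Theorem~\ref{theo:rate}).
\end{itemize}

Section~\ref{sec:notation} fixes the setting, and Section~\ref{sec:theory} states the general results. Section~\ref{sec:construction} describes the outliers behind the upper bound, and Section~\ref{sec:gauss} treats Gaussian data. Proofs are collected in the Appendix.

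\section{Notation and Problem Setting}
\label{sec:notation}
Let $d\ge2$, let $\Sd$ be the unit sphere of $\R^d$, and write $[k]=\{1,\dots,k\}$. We denote the standard normal density by $\phi$ and put $\phi_h(z)=\phi(z/h)/h$. Datasets are finite and may contain repeated points. For a dataset $Y\subset\R^d$ and a bandwidth $h>0$, define
\[
K(z)=e^{-z^2/(2h^2)},\qquad M_Y(v,m)=\sum_{x\in Y}K(v^\top x-m),\qquad M_Y(v)=\max_{m\in\R}M_Y(v,m).
\]
When the center is known to be the origin, $m$ is fixed at $0$ and $M_Y(v)=M_Y(v,0)$. Our breakdown results hold for both versions unless stated otherwise. In both, $M_Y$ is positive, even and continuous on $\Sd$.

\begin{defi}[MPCA; \citealp{Sando2020}]
An MPCA solution for $Y$ is an orthonormal basis $(v_1,\dots,v_d)$ in which each $v_k$, the $k$-th minor component, maximizes $M_Y(v)$ over the unit vectors orthogonal to $v_1,\dots,v_{k-1}$.
\end{defi}
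Ties may be resolved by any rule. As in the LBBP, the maxima are global and $h$ is unchanged when outliers are added.

For an orthonormal system $U=(u_1,u_2,\dots)$ we consider two kinds of \emph{targets of order $k$}:
\[
\mathrm{MC}_k(U)=\mathrm{span}(u_k)\quad(k\le d),\qquad \mathrm{MS}_k(U)=\mathrm{span}(u_1,\dots,u_k)\quad(k\le d-1).
\]
The principal subspace of dimension $d-k$ is the orthogonal complement of the minor subspace $\mathrm{MS}_k$. For subspaces of equal dimension with orthogonal projectors $P_V,P_W$, the largest principal angle is $\angle(V,W)=\arcsin\|P_V-P_W\|$. It is unchanged by taking complements, so every statement on $\mathrm{MS}_k$ applies to the principal subspace.

\section{Theoretical Properties}
\label{sec:theory}
We first give the optimal convergence rate of the objective function. We then state the main theorem on the breakdown point, and combine the two results for shrinking bandwidths.

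\subsection{Convergence of the Objective Function}
For $\beta\in\{1,2\}$ and $L\ge1$, let $\mathcal P(\beta,L)$ consist of the laws of $X\in\R^d$ such that every projection $v^\top X$, $v\in\Sd$, has a $\beta$ times differentiable density $f_v$ with $f_v\le L$ and $|f_v^{(\beta)}|\le L$. The conditions of \citet{Sando2020} imply membership in $\mathcal P(1,L)$ for some $L$. For an i.i.d.\ sample, put $\hat f_{v,h}(m)=n^{-1}\sum_{i=1}^n\phi_h(m-v^\top X_i)$.

\begin{theo}[Minimax rate]
\label{theo:rate}
Let $n\ge3d$ and $\rho=d\log(n/d)/n$. There are constants $c,C>0$, depending only on $L$, with the following properties.
\begin{enumerate}
\item[(i)] For every law in $\mathcal P(\beta,L)$, with probability at least $1-(d/n)^d$,
\[
\sup_{v\in\Sd,\,m\in\R}|\hat f_{v,h}(m)-f_v(m)|\le C\Big(h^\beta+\sqrt{\rho/h}+\rho/h\Big)\quad\text{for all }h>0.
\]
For $h=\rho^{1/(2\beta+1)}$ the right-hand side is at most $3C\rho^{\beta/(2\beta+1)}$.
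\item[(ii)] For every estimator $\tilde f$ there is a law in $\mathcal P(\beta,L)$ under which, with probability at least $1/4$, $\sup_{v,m}|\tilde f_v(m)-f_v(m)|\ge c\rho^{\beta/(2\beta+1)}$.
\end{enumerate}
\end{theo}
For fixed $d$ the exceptional probabilities are summable, so $\beta=1$ gives almost complete convergence at the rate $(\log n/n)^{1/3}$. No moment condition is needed, and $m$ is unrestricted. Part (i) follows the empirical process approach to kernel estimators \citep{Gine2002,Einmahl2005}. Part (ii) shows that its dependence on $d$, including the logarithm, is necessary.

\subsection{Breakdown Point}
Fix a clean dataset $Y_a$ of $a\ge1$ points. Write $M=M_{Y_a}$, and let $\hat U=(\hat v_1,\dots,\hat v_d)$ be its MPCA solution.

\begin{defi}[Breakdown at angle $\theta$]
For a target $T$ and $0<\theta\le\pi/2$, the breakdown number $b_T(\theta)$ is the least $b\ge1$ for which some dataset $Y_b$ of $b$ points makes the solution $U$ for $Y_a\cup Y_b$ satisfy $\angle(T(U),T(\hat U))\ge\theta$. The breakdown point is $\epsilon_T(\theta)=b_T(\theta)/(a+b_T(\theta))$.
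\end{defi}
For a single component and $\theta=\pi/2$ this is the definition of \citet{Sando2020}, which demands exact orthogonality. Varying $\theta$ describes the whole maximum bias curve; compare the threshold breakdown point of \citet{Ke2026}.

The \emph{defect} of an orthonormal system $U=(u_1,\dots,u_k)$ measures how far it is from solving the first $k$ steps on the clean data:
\[
D(U)=\max_{j\in[k]}\Big\{\max_{w\in\Sd,\ w\perp u_1,\dots,u_{j-1}}M(w)-M(u_j)\Big\}.
\]
For a target $T$ of order $k$, let
\[
\Delta_T(\theta)=\min\{D(U)\mid \angle(T(U),T(\hat U))\ge\theta\}.
\]
This is the minimum of a continuous function over a nonempty compact set, and it involves only the clean data. For $k=1$ it equals $M(\hat v_1)-\max\{M(u)\mid |u^\top\hat v_1|\le\cos\theta\}$.

\begin{theo}[Breakdown number of MPCA]
\label{theo:main}
For every dataset $Y_a$, bandwidth $h$, target $T$ and angle $\theta\in(0,\pi/2]$, the number $\Delta=\Delta_T(\theta)$ satisfies
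\begin{equation}
\lfloor\Delta\rfloor+1\ \le\ b_T(\theta)\ \le\ 4\Delta+16d. \label{eq:main}
\end{equation}
If $T=\mathrm{MC}_1$, and either $\theta<\pi/2$ or $\Delta\ge d-1$, then
\begin{equation}
\epsilon_T(\theta)=\frac{\lfloor\Delta\rfloor+1}{a+\lfloor\Delta\rfloor+1}. \label{eq:exact}
\end{equation}
In the remaining case for $T=\mathrm{MC}_1$, we have $b_T(\theta)\le d$.
\end{theo}
In this notation, the LBBP reads $b_{\mathrm{MC}_1}(\pi/2)\ge\lceil\Delta\rceil$ for a known center. In the simulations of \citet{Sando2020}, bounds of $0.093$ and $0.201$ were compared with observed breakdown near $0.21$ and $0.36$. Formula~\eqref{eq:exact} shows that, for a fixed bandwidth, worst-case outliers close such a gap. It also shows that the lower bound in \eqref{eq:main} is attained. By Theorem~\ref{theo:spike} below, the factor $4$ cannot be lowered, even if $16d$ is replaced by an arbitrary function of $d$.

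The upper bound has a consequence for the bandwidths under which the objective function is consistent: they all lead to a vanishing breakdown point.

\begin{coro}[Shrinking bandwidth]
\label{coro:shrink}
Fix $d$, let the center be estimated, and let the clean data be i.i.d.\ from a law in $\mathcal P(1,L)$. Suppose that $h=h_a\to0$ and $ah_a/\log a\to\infty$. Then, almost surely, $\limsup_a\epsilon_T(\pi/2)/h_a\le4\sqrt{2\pi}L$ for every target $T$. If $F(v)=\sup_mf_v(m)$ is maximized only at $\pm v_1$, then, almost surely,
\[
\epsilon_{\mathrm{MC}_1}(\pi/2)/h_a\to\sqrt{2\pi}\Big\{F(v_1)-\max_{w\perp v_1}F(w)\Big\}.
\]
\end{coro}

\section{Construction of Outliers}
\label{sec:construction}
To prove the upper bound in \eqref{eq:main}, we force MPCA to select a prescribed system $u_1,\dots,u_k$. Spending $\Delta$ separate outliers on each step would give a bound that grows with $k$. We instead let each outlier act on many steps.

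For each $j<k$, half of the $b$ outliers are placed on the hyperplane $u_j^\perp$, in such a way that any two of these hyperplanes share a quarter of them. A quarter of the outliers are placed on $u_k^\perp$. Otherwise the outliers are generic and very distant. Each of $u_1,\dots,u_{k-1}$ then gains $b/2$ in the objective function, while any other direction gains at most about $b/4$. This margin outweighs the defect once $b$ is somewhat larger than $4\Delta$.

The next lemma turns such counts into exact statements about the maximizers. Given $z_1,\dots,z_b\in\R^d$, define for $v\in\Sd$ and $c\in\R$
\[
N(v,c)=\#\{i\mid v^\top z_i=c\},\qquad S(v,c)=N(v,c)+M(v)\mathbf 1\{c=0\}.
\]

\begin{lemm}
\label{lemm:plant}
Let $u_1,\dots,u_k$ be orthonormal and $A_j=\{i\mid u_j^\top z_i=0\}$. Assume that $\{z_i\}_{i\in A_j}$ affinely spans $u_j^\perp$ for each $j\in[k]$. Then there is a dataset $Y_b$ of $b$ points such that the following holds for all disjoint $I,R\subset[k]$ with $R\ne\emptyset$. Let $\mathcal S_I=\{v\in\Sd\mid v\perp u_l\text{ for }l\in I\}$. If
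\begin{equation}
S(v,c)<\max_{j\in R}S(u_j,0)\quad\text{on }(\mathcal S_I\times\R)\setminus\{(\pm u_j,0)\mid j\in R\}, \label{eq:dominate}
\end{equation}
then every maximizer of $M_{Y_a\cup Y_b}$ on $\mathcal S_I$ is $\pm u_j$ for some $j\in R$.
\end{lemm}

\section{Evaluation on Gaussian Data}
\label{sec:gauss}
In this section the clean data are i.i.d.\ from $\mathcal N(0,\Sigma)$, the bandwidth is fixed, and the outliers remain arbitrary. We write $g(\lambda)=h/\sqrt{h^2+\lambda}$.

\subsection{Arbitrary Spectrum}
The optimization that defines $\Delta$ reduces to a scalar equation.

\begin{theo}
\label{theo:gauss}
Fix $\Sigma$ with eigenvalues $0<\lambda_1\le\dots\le\lambda_d$, where $\lambda_k<\lambda_{k+1}$, and let $T=\mathrm{MS}_k$. Let $\delta\in(0,g(\lambda_k))$ be the unique solution of
\begin{equation}
\sum_{j=1}^k\big\{g^{-1}(g(\lambda_j)-\delta)-\lambda_j\big\}=\lambda_{k+1}-\lambda_k. \label{eq:delta}
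\end{equation}
As $a\to\infty$, $\Delta_T(\pi/2)/a\to\delta$ in probability, and hence
\[
\frac{\delta}{1+\delta}-o_p(1)\le\epsilon_T(\pi/2)\le\frac{4\delta}{1+4\delta}+o_p(1).
\]
For every bandwidth, $\delta\le(\lambda_{k+1}-\lambda_k)/\{3\sqrt3\,(\lambda_1+\dots+\lambda_k)\}$.
\end{theo}
Thus the eigenvalue gap competes with the \emph{total} variance of the discarded directions.

\subsection{Spiked Spectrum}
Now let $\Sigma=\sigma^2I+\Lambda$, where $\Lambda$ is positive semidefinite of rank $r\ge1$. The numbers $r$, $\sigma$, $h$ and the nonzero eigenvalues of $\Lambda$ are fixed, and $\gamma$ is the smallest of these eigenvalues. We let $d\to\infty$ and $a/d^3\to\infty$, and take $k=d-r$.

\begin{theo}[Exact asymptotic breakdown point]
\label{theo:spike}
For $T=\mathrm{MS}_{d-r}$ and each $\theta\in(0,\pi/2]$, in probability,
\[
d\,\epsilon_T(\theta)\to\frac{2h\gamma\sin^2\theta}{(h^2+\sigma^2)^{3/2}},\qquad \frac{b_T(\theta)}{\Delta_T(\theta)}\to4 .
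\]
\end{theo}
One might try to extend the LBBP to $\mathrm{MS}_k$ by using the gap $M(\hat v_k)-M(\hat v_{k+1})$. Here that gap is of order $a$, while the breakdown number is of order $a/d$, so this extension is false.

The loss is caused by the sequential extraction. By analogy with the Courant--Fischer formula, define \emph{max--min MPCA} as a $k$-dimensional subspace $V$ that maximizes $\min_{v\in V\cap\Sd}M_Y(v)$. It coincides with MPCA when $k=1$.

\begin{prop}
\label{prop:maxmin}
In the setting of Theorem~\ref{theo:spike}, the breakdown number of max--min MPCA at angle $\theta$ is at least $a\{g(\sigma^2)-g(\sigma^2+\gamma\sin^2\theta)-o_p(1)\}$.
\end{prop}

\section*{Conclusion}
One functional of the clean data controls the breakdown of every output of MPCA. It gives the exact answer for the first minor component, and the answer up to an optimal factor $4$ and an additive $O(d)$ for the others. For spiked Gaussian data, the principal subspace tolerates only a fraction of order $1/d$ of outliers, and a max--min formulation removes this loss. We also determined the minimax rate for the objective function.

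Like the LBBP, our breakdown results concern global maximizers and a bandwidth that the outliers do not affect. Bandwidths selected from the contaminated data remain to be studied. So does the max--min estimator beyond the spiked model, where its population maximizer need not be unique.

\section*{Appendix A: Proof of Theorem~\ref{theo:rate}}
\textbf{Upper bound.} Let $P$ be the law and $P_n$ the empirical measure. We use the Vapnik--Chervonenkis relative deviation inequality \citep[Theorem~5.1]{Boucheron2005}. For a class of sets with growth function $\Pi$, with probability at least $1-p$, every set $B$ in the class satisfies
\[
|P_nB-PB|\le2\sqrt{\chi\max(PB,P_nB)},\qquad \chi=\{\log\Pi(2n)+\log(8/p)\}/n .
\]
This implies $|P_nB-PB|\le2\sqrt{\chi PB}+4\chi$. A slab $\{x\mid|v^\top x-m|\le s\}$ is an intersection of two half-spaces, so Sauer's lemma gives $\Pi(2n)\le(2en/(d+1))^{2(d+1)}$ for slabs. With $p=(d/n)^d$, $\chi$ is at most an absolute constant times $\rho$. A slab of half-width $s$ has probability at most $2Ls$, and
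\begin{equation}
K(z)=\int_0^\infty\mathbf 1\{|z|\le hs\}\,se^{-s^2/2}\,ds. \label{eq:layer}
\end{equation}
Integrating the slab bound and dividing by $h\sqrt{2\pi}$, we get
\[
|\hat f_{v,h}(m)-(\phi_h*f_v)(m)|\le C\big(\sqrt{\rho/h}+\rho/h\big)\quad\text{for all }v,m,h.
\]
Taylor's theorem and the symmetry of $\phi$ give $|\phi_h*f_v-f_v|\le Lh^\beta$. Since $\rho\le1$, part (i) follows.

\medskip\noindent\textbf{Lower bound.} Let $\psi(z)=ze^{-z^2/2}$, so that $|\psi|\le\psi(1)<1$. Put $\tau=\rho^{1/(2\beta+1)}/16$, and let $c_0\in(0,1)$ be a small absolute constant. For $u\in\Sd$, let $P_u$ have density $1+c_0\tau^\beta\psi(u^\top x/\tau)$ with respect to $P_0=\mathcal N(0,I)$. This is a probability law because $\psi$ is odd. A Gaussian integral shows that under $P_u$ the density of $v^\top X$ is
\begin{equation}
f^u_v(m)=\phi(m)\Big\{1+c_0\tau^\beta\frac{\tau^2}{H^2}\,\psi\Big(\frac{(u^\top v)m}{H}\Big)\Big\},\qquad H^2=\tau^2+1-(u^\top v)^2 . \label{eq:ridge}
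\end{equation}
As $H\ge\tau$ and $\tau\le1$, both $f_v^u-\phi$ and its $\beta$-th derivative are bounded by an absolute constant times $c_0$. Also $\phi,|\phi'|,|\phi''|\le0.4$. Hence $P_u\in\mathcal P(\beta,1)$ for small $c_0$.

Take a maximal $2\tau$-separated subset of the ball of radius $1/2$ in $\R^{d-1}$, and map it into $\Sd$ by $x\mapsto(\sqrt{1-\|x\|^2},x)$. By comparing volumes, we obtain $J\ge(4\tau)^{-(d-1)}$ directions. Since $\rho\le(d/n)^{1/2}$, we have $(4\tau)^{-1}\ge4(n/d)^{1/10}$, and so $\log J\ge\max(\log4,\,n\rho/20)$. Two distinct directions $u,u'$ have a positive inner product, so $1-(u^\top u')^2\ge\|u-u'\|^2/2\ge2\tau^2$. By \eqref{eq:ridge},
\begin{equation}
f_u^u(\tau)-f_u^{u'}(\tau)\ge\tfrac23c_0\phi(1)\psi(1)\tau^\beta. \label{eq:sep}
\end{equation}
Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\[
\mathrm{KL}(P_u^n\|P_0^n)\le nc_0^2\tau^{2\beta}\int\psi(z/\tau)^2\phi(z)\,dz\le nc_0^2\tau^{2\beta+1}\le c_0^2n\rho .
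\]
By Fano's inequality, any rule for identifying $u$ has average error probability at least $1-(c_0^2n\rho+\log2)/\log J\ge1/2-20c_0^2\ge1/4$. An estimator whose uniform error is less than half of the right-hand side of \eqref{eq:sep} identifies $u$. This proves (ii). \qed

\section*{Appendix B: Proof of Lemma~\ref{lemm:plant}}
By scaling we may take $h=1$. Let $m_j$ satisfy $M(u_j)=M(u_j,m_j)$. With an estimated center, translating a dataset $Y$ does not change $M_Y(v)$. After a translation by $-\sum_jm_ju_j$, we may therefore assume that $M(u_j)=M(u_j,0)$ for all $j$. With a known center no translation is needed, and the proof below applies with $m$ and $c$ fixed at $0$.

\medskip\noindent\textbf{Step 1: each $(u_j,0)$ becomes an exact local maximizer.}
For small $\tau\ne0$ and parameters $s=(s_{ij})_{j\in[k],\,i\in A_j}$, set
\[
y_i=z_i/\tau+\sum_{j:\,i\in A_j}s_{ij}u_j,\qquad i\in[b].
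\]
For $\alpha\in u_j^\perp$ put $v=(u_j+\tau\alpha)/\sqrt{1+\tau^2\|\alpha\|^2}$, and define
\[
F_j(\alpha,m;s,\tau)=M(v,m)+\sum_{i=1}^bK(v^\top y_i-m).
\]
If $i\in A_j$, then $v^\top y_i$ extends smoothly to $\tau=0$ with value $s_{ij}+\alpha^\top z_i$. If $i\notin A_j$, then $v^\top y_i$ is $u_j^\top z_i/\tau$ plus a smooth function, where $u_j^\top z_i\ne0$. In that case the $i$-th term and all its derivatives tend to $0$ locally uniformly as $\tau\to0$. Hence $F_j$ extends smoothly to $\tau=0$, with
\[
F_j(\alpha,m;s,0)=M(u_j,m)+\sum_{i\in A_j}K(s_{ij}+\alpha^\top z_i-m).
\]
By assumption, the vectors $\tilde z_i=(z_i,-1)$, $i\in A_j$, span $u_j^\perp\times\R$. Since $m=0$ maximizes $M(u_j,m)$, the function $F_j(\cdot\,;0,0)$ has zero gradient at the origin. Its Hessian there is at most $-\sum_{i\in A_j}\tilde z_i\tilde z_i^\top$, which is negative definite on $u_j^\perp\times\R$.

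Let $G(s,\tau)=(\nabla_{\alpha,m}F_j(0,0;s,\tau))_{j\in[k]}$. Then $G(0,0)=0$. The derivative of $G$ in $s$ at $(0,0)$ is the surjective map $s\mapsto(-\sum_{i\in A_j}s_{ij}\tilde z_i)_{j\in[k]}$. The implicit function theorem gives $s(\tau)\to0$ with $G(s(\tau),\tau)=0$, and we use this choice from now on. By continuity of the Hessians, there is a ball around the origin, independent of small $\tau$, on which $F_j(\cdot\,;s(\tau),\tau)$ is strictly concave. The origin is its only maximizer in that ball.

\medskip\noindent\textbf{Step 2: there is no other global maximizer.}
There are finitely many pairs $(I,R)$. It thus suffices to fix one satisfying \eqref{eq:dominate} and to prove the conclusion for $Y_b=\{y_i\}$ and all small $\tau>0$. Suppose that, along a sequence $\tau\downarrow0$, there are maximizers $(v_\tau,m_\tau)$ of $M_{Y_a\cup Y_b}(v,m)$ on $\mathcal S_I\times\R$ with $v_\tau\notin\{\pm u_j\mid j\in R\}$. Comparison with the feasible points $(u_j,0)$ shows that the maximum value is at least $\max_{j\in R}S(u_j,0)-o(1)$.

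Pass to a subsequence with $v_\tau\to v$ and $\tau m_\tau\to c\in[-\infty,\infty]$. The contribution of $y_i$ tends to $0$ unless $v^\top z_i=c$. The contribution of $Y_a$ is at most $M(v)+o(1)$, and it tends to $0$ if $c\ne0$. Thus $c$ is finite, and the maximum value is at most $S(v,c)+o(1)$. By \eqref{eq:dominate}, after a change of sign, $(v,c)=(u_j,0)$ for some $j\in R$.

The maximum value therefore tends to $M(u_j)+|A_j|$, which forces $v_\tau^\top y_i-m_\tau\to0$ for every $i\in A_j$. Write $v_\tau=(u_j^\top v_\tau)(u_j+\tau\alpha_\tau)$ with $\alpha_\tau\perp u_j$. Since $s(\tau)\to0$,
\[
(u_j^\top v_\tau)\,\alpha_\tau^\top z_i-m_\tau\to0\qquad(i\in A_j).
\]
The $\tilde z_i$ span $u_j^\perp\times\R$ and $u_j^\top v_\tau\to1$, so $(\alpha_\tau,m_\tau)\to0$. Eventually this point lies in the ball of Step~1. Its value is no smaller than that at the origin, so it is the origin. Then $v_\tau=u_j$, a contradiction. \qed

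\section*{Appendix C: Proofs of Theorem~\ref{theo:main} and Corollary~\ref{coro:shrink}}
\textbf{Lower bound.} We apply the comparison argument of \citet{Sando2020} at every step. Let $U$ be a solution for $Y_a\cup Y_b$ with $b\ge1$. Since $0<K\le1$, every unit vector $w\perp u_1,\dots,u_{j-1}$ satisfies
\[
M(w)<M_{Y_a\cup Y_b}(w)\le M_{Y_a\cup Y_b}(u_j)\le M(u_j)+b .
\]
Hence $D(u_1,\dots,u_k)<b$, and an error of at least $\theta$ requires $b>\Delta$.

\medskip\noindent\textbf{Upper bound.} Let $(u_1,\dots,u_k)$ attain $\Delta$, and complete it to an orthonormal basis. Let $q=2^p$ satisfy $k\le q<2k$. Let $b$ be the least multiple of $4q$ exceeding $4\Delta+8d$. Then
\[
b\le4\Delta+16d,\qquad b/4>\Delta+d,\qquad b/8>d .
\]
Index the outliers by $\mathbb F_2^p\times[4]\times[b/(4q)]$, and choose $k-1$ distinct nonzero linear forms on $\mathbb F_2^p$. For $j<k$, let $A_j$ consist of the indices whose first coordinate lies in the kernel of the $j$-th form. Let $A_k$ consist of those whose second coordinate is $1$, and let $A_j=\emptyset$ for $j>k$. For distinct $j,l<k$,
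\begin{equation}
|A_j|=b/2,\qquad |A_k|=|A_j\cap A_l|=b/4,\qquad |A_j\cap A_k|=b/8. \label{eq:design}
\end{equation}
Put $z_i=\sum_{l\in[d]:\,i\notin A_l}\zeta_{il}u_l$, where the real numbers $\zeta_{il}$ are algebraically independent over $\mathbb Q$. Then $A_j=\{i\mid u_j^\top z_i=0\}$. For $v\in\Sd$, let $J(v)=\{l\mid u_l^\top v\ne0\}$ and $A(v)=\bigcap_{l\in J(v)}A_l$. Note that $v^\top z_i=0$ for $i\in A(v)$. We claim that, for every $(v,c)$,
\begin{equation}
\#\{i\notin A(v)\mid v^\top z_i=c\}\le d. \label{eq:generic}
\end{equation}
Indeed, the field $\mathbb K=\mathbb Q(u_1^\top v,\dots,u_d^\top v,c)$ has transcendence degree at most $d$, because $\|v\|=1$. For each index $i$ counted in \eqref{eq:generic}, the equation $v^\top z_i=c$ expresses one $\zeta_{il}$ over $\mathbb K$ in terms of the others with the same $i$. Suppose that there are $e$ such indices and $Z$ numbers $\zeta_{il}$ in all. Then the field generated by $\mathbb K$ and all $\zeta_{il}$ has transcendence degree at most $d+Z-e$ and at least $Z$. So $e\le d$.

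Next we check the assumption of Lemma~\ref{lemm:plant}. If it failed for some $j\le k$, there would be a unit vector $v\perp u_j$ and a number $c$ with $v^\top z_i=c$ for all $i\in A_j$. Take $l\in J(v)$, so that $l\ne j$. By \eqref{eq:design}, $|A_j\setminus A_l|\ge b/8>d$, which contradicts \eqref{eq:generic}. Let $Y_b$ be the dataset given by the lemma.

We show by induction that the first $k-1$ components for $Y_a\cup Y_b$ are $u_1,\dots,u_{k-1}$, up to signs and order. Suppose that the components selected so far are $\pm u_l$, $l\in I$, where $I\subsetneq[k-1]$. Put $R=[k-1]\setminus I$ and $j=\min R$. Every $v\in\mathcal S_I$ is orthogonal to $u_1,\dots,u_{j-1}$, so $M(v)\le M(u_j)+\Delta$. Suppose that $(v,c)\in\mathcal S_I\times\R$ is not one of the points $(\pm u_l,0)$, $l\in R$. Then $c\ne0$, or $|J(v)|\ge2$, or $J(v)$ contains an index $l\ge k$. In each case \eqref{eq:design} and \eqref{eq:generic} give $N(v,c)\le b/4+d$. Thus
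\[
S(v,c)\le M(u_j)+\Delta+b/4+d<M(u_j)+b/2=S(u_j,0).
\]
By the lemma, the next component is $\pm u_l$ with $l\in R$, which completes the induction.

At step $k$ take $I=[k-1]$ and $R=\{k\}$. If $v\in\mathcal S_I$ and $(v,c)\ne(\pm u_k,0)$, then $c\ne0$ or $J(v)$ contains an index $l>k$. Hence $N(v,c)\le d$, and
\[
S(v,c)\le M(u_k)+\Delta+d<M(u_k)+b/4=S(u_k,0).
\]
The $k$-th component is therefore $\pm u_k$. Both $\mathrm{MC}_k$ and $\mathrm{MS}_k$ take their prescribed values, and \eqref{eq:main} follows.

\medskip\noindent\textbf{First component, $\theta<\pi/2$.} Let $b>\Delta$ be an integer. By continuity there is a unit vector $u$ with $|u^\top\hat v_1|<\cos\theta$ and $M(u)+b>M(\hat v_1)$. As in Appendix~B, we may assume that $M(u)=M(u,0)$. Put $z=\hat v_1-(u^\top\hat v_1)u$ and place all $b$ outliers at $tz$. The objective at $(u,0)$ equals $M(u)+b$. At any maximizer $(v_t,m_t)$, the clean points thus contribute at least $M(u)>0$, and the outliers at least $M(u)+b-M(\hat v_1)>0$. So $m_t$ and $tv_t^\top z-m_t$ stay bounded as $t\to\infty$, and $v_t^\top z\to0$. For large $t$,
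\[
|v_t^\top\hat v_1|\le|v_t^\top z|+|u^\top\hat v_1|<\cos\theta .
\]

\medskip\noindent\textbf{First component, $\theta=\pi/2$.} Let $b=\max(\lfloor\Delta\rfloor+1,d)$, and let $u$ maximize $M$ among the unit vectors orthogonal to $\hat v_1$. Choose $\eta>0$ such that $M(v)<M(u)+1$ whenever $|v^\top\hat v_1|\le\eta$. As $b\ge d$, there are $z_1,\dots,z_b\in u^\perp$ within distance $\eta$ of $\hat v_1$ that affinely span $u^\perp$. Then $S(u,0)=M(u)+b$. Every $(v,c)\ne(\pm u,0)$ has $N(v,c)\le b-1$, and there are three cases.
\begin{itemize}
\item If $c\ne0$, then $S(v,c)\le b-1$.
\item If $c=0$ and $N(v,0)=0$, then $S(v,0)\le M(\hat v_1)<M(u)+b$.
\item If $c=0$ and $N(v,0)\ge1$, then $|v^\top\hat v_1|\le\eta$, and so $S(v,0)<M(u)+b$.
\end{itemize}
Lemma~\ref{lemm:plant} with $k=1$ makes $\pm u$ the first component. Together with the lower bound, this proves the theorem. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{coro:shrink}.} By Theorem~\ref{theo:rate}(i) and the Borel--Cantelli lemma, $M(v)/(\sqrt{2\pi}ah_a)\to F(v)$ uniformly, almost surely. In particular, $F$ is continuous. Since $\Delta\le\max_vM(v)$, $F\le L$ and $ah_a\to\infty$, the first claim follows from \eqref{eq:main}. Under the uniqueness assumption, $\hat v_1\to v_1$ up to sign. Hence $\Delta_{\mathrm{MC}_1}(\pi/2)/(\sqrt{2\pi}ah_a)\to F(v_1)-\max_{w\perp v_1}F(w)>0$, and \eqref{eq:exact} gives the second claim. \qed

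\section*{Appendix D: Proof of Theorem~\ref{theo:gauss}}
We begin with two facts that are also used in Appendix~E. For $X\sim\mathcal N(0,\Sigma)$,
\[
Q(v,m):=\mathrm E\,K(v^\top X-m)=g(v^\top\Sigma v)\exp\Big\{-\frac{m^2}{2(h^2+v^\top\Sigma v)}\Big\}.
\]
Over a class of sets of VC dimension $V$, the expected uniform deviation of the empirical measure of $a$ points is $O(\sqrt{V/a})$ \citep[Theorem~8.3.23]{Vershynin2018}. Slabs have VC dimension $O(d)$, so \eqref{eq:layer} gives
\begin{equation}
\xi:=\sup_{v,m}|M(v,m)/a-Q(v,m)|=O_p(\sqrt{d/a}). \label{eq:xi}
\end{equation}
Next, let $e_1,\dots,e_d$ be orthonormal eigenvectors for $\lambda_1\le\dots\le\lambda_d$, and let $V_0=\mathrm{span}(e_1,\dots,e_k)$. If $V$ has an orthonormal basis $u_1,\dots,u_k$, the numbers $\|P_Ve_i\|^2\in[0,1]$ sum to $k$. Therefore
\begin{equation}
\sum_{j=1}^k(u_j^\top\Sigma u_j-\lambda_j)\ge(\lambda_{k+1}-\lambda_k)\sum_{i>k}\|P_Ve_i\|^2\ge(\lambda_{k+1}-\lambda_k)\sin^2\angle(V,V_0). \label{eq:trace}
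\end{equation}

Let $D_\infty$ be the defect with $g(v^\top\Sigma v)$ in place of $M(v)$, so that $|D/a-D_\infty|\le2\xi$. For $0\le x<g(\lambda_k)$ put $t_j(x)=g^{-1}(g(\lambda_j)-x)-\lambda_j$. The sum $\sum_{j\le k}t_j(x)$ increases continuously and strictly from $0$ to $\infty$, so \eqref{eq:delta} has a unique solution.

Suppose that $D_\infty(U)=x<g(\lambda_k)$. The space $\mathrm{span}(e_1,\dots,e_j)$ contains a unit vector orthogonal to $u_1,\dots,u_{j-1}$. Thus $g(u_j^\top\Sigma u_j)\ge g(\lambda_j)-x$, and \eqref{eq:trace} yields
\begin{equation}
(\lambda_{k+1}-\lambda_k)\sin^2\angle(\mathrm{MS}_k(U),V_0)\le\sum_{j=1}^kt_j(x). \label{eq:pop}
\end{equation}
Hence every system at angle $\pi/2$ from $V_0$ has $D_\infty\ge\delta$.

To attain $\delta$, write $t_j=t_j(\delta)$ and start from $w_0=e_{k+1}$. Suppose that $w_{j-1}$ is a unit vector in $\mathrm{span}(e_1,\dots,e_{j-1},e_{k+1})$ with
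\[
w_{j-1}^\top\Sigma w_{j-1}=\lambda_k+t_j+\dots+t_k .
\]
For $j=1$ this is \eqref{eq:delta}. If $j<k$, rotate the orthonormal pair $(e_j,w_{j-1})$ in its plane to a pair $(u_j,w_j)$ with $u_j^\top\Sigma u_j=\lambda_j+t_j$. The intermediate value theorem allows this, and invariance of the trace gives the displayed identity for $w_j$. Finally, set $u_k=w_{k-1}$. For each $j\le k$, the orthogonal complement of $u_1,\dots,u_{j-1}$ has the orthonormal basis $e_j,\dots,e_k,w_{j-1},e_{k+2},\dots,e_d$. The quadratic form of $\Sigma$ is diagonal in this basis, with least entry $\lambda_j$. So the $j$-th term of $D_\infty$ is $g(\lambda_j)-g(\lambda_j+t_j)=\delta$. All $u_j$ are orthogonal to $e_k$, so the angle from $V_0$ is $\pi/2$.

The clean solution has $D_\infty(\hat v_1,\dots,\hat v_k)\le2\xi$. By \eqref{eq:pop}, some orthogonal matrix $I+o_p(1)$ maps $V_0$ onto $\mathrm{MS}_k(\hat U)$. It also maps the systems at angle $\pi/2$ from the former onto those at angle $\pi/2$ from the latter. Uniform continuity of $D_\infty$ now gives $\Delta_T(\pi/2)/a\to\delta$, and Theorem~\ref{theo:main} gives the bounds on $\epsilon_T$.

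Finally, $g$ is convex, and $\lambda|g'(\lambda)|=y/\{2(1+y)^{3/2}\}\le1/(3\sqrt3)$ with $y=\lambda/h^2$. Thus $\delta\le|g'(\lambda_j)|t_j\le t_j/(3\sqrt3\lambda_j)$. Multiplying by $\lambda_j$ and summing over $j\le k$ proves the last claim. \qed

\section*{Appendix E: Proofs of Theorem~\ref{theo:spike} and Proposition~\ref{prop:maxmin}}
By \eqref{eq:xi}, $d\xi\to0$ in probability. It therefore suffices to argue deterministically along any sequence of datasets with $\xi=o(1/d)$. Here $V_0=\ker\Lambda$, and \eqref{eq:trace} reads
\begin{equation}
\sum_{j=1}^ku_j^\top\Lambda u_j\ge\gamma\sin^2\angle(V,V_0). \label{eq:trace2}
\end{equation}
Define $\ell(v,m)=g(\sigma^2)-Q(v,m)\ge0$. It is a function, not depending on $d$, of the vector $\omega(v,m)=(\Lambda^{1/2}v,m)$, which lies in a space of dimension $r+1$. This function is bounded away from $0$ outside any neighborhood of $\omega=0$, and
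\begin{equation}
\ell=(\kappa+o(1))\|\omega\|^2\quad\text{as }\omega\to0,\qquad\kappa=\frac{h}{2(h^2+\sigma^2)^{3/2}}. \label{eq:loss}
\end{equation}
Let $(u_j,m_j)$ be the maximizer at step $j\le k$ after adding $b\ge0$ outliers. Some $(w,0)$ with $w\in V_0$ is feasible at that step, so
\begin{equation}
\ell(u_j,m_j)\le b/a+2\xi. \label{eq:crude}
\end{equation}
For $b=0$ this gives $\sum_{j\le k}\hat v_j^\top\Lambda\hat v_j=o(1)$. By \eqref{eq:trace2}, $\hat V=\mathrm{MS}_k(\hat U)$ satisfies $\angle(\hat V,V_0)\to0$.

\medskip\noindent\textbf{Upper bound.} Since $\angle(\hat V,V_0)\to0$, there is a unit vector $e\perp\hat V$ with $e^\top\Lambda e=\gamma+o(1)$. Let $V$ be spanned by $\hat v_1\cos\theta+e\sin\theta$ and $\hat v_2,\dots,\hat v_k$. Then $\angle(V,\hat V)=\theta$ and $\mathrm{tr}(P_V\Lambda)=\gamma\sin^2\theta+o(1)$. Every real symmetric matrix is orthogonally similar to one with a constant diagonal. Hence $V$ has an orthonormal basis $U$ with $u_j^\top\Lambda u_j=\mathrm{tr}(P_V\Lambda)/k$ for all $j$. Since $D(U)/a\le\max_j\ell(u_j,0)+2\xi$, \eqref{eq:loss} and Theorem~\ref{theo:main} give
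\begin{equation}
d\,\Delta_T(\theta)/a\le\kappa\gamma\sin^2\theta+o(1),\qquad d\,b_T(\theta)/a\le4d\,\Delta_T(\theta)/a+o(1). \label{eq:spikeupper}
\end{equation}

\medskip\noindent\textbf{Lower bound.} Let $b=b_T(\theta)$ and $\nu=b/a$, so that $\nu=O(1/d)$. Take outliers $y_1,\dots,y_b$ that cause an error of at least $\theta$, with maximizers $(u_j,m_j)$, $j\le k$. Write $\ell_j=\ell(u_j,m_j)$ and $\omega_j=\omega(u_j,m_j)$. By \eqref{eq:loss} and \eqref{eq:crude}, $\ell_j$ and $\|\omega_j\|^2$ are $O(1/d)$ uniformly in $j$. Then \eqref{eq:trace2} and \eqref{eq:loss} imply
\begin{equation}
\sum_{j=1}^k\ell_j\ge\kappa\gamma\sin^2\theta-o(1). \label{eq:total}
\end{equation}
We will improve \eqref{eq:crude} by a factor close to $4$ for all but boundedly many $j$. Define
\[
B_j=\big(K(u_j^\top y_i-m_j)\big)_{i\in[b]}\in[0,1]^b,\qquad\langle B,B'\rangle=b^{-1}B^\top B',\qquad p_j=\langle B_j,\mathbf 1\rangle .
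\]
Fix an integer $q\ge2$ and put $\eta=1/q$. The points $(\sqrt d\,\omega_j,p_j)$ lie in a bounded subset of a space of fixed dimension. Thus $[k]$ can be divided into classes, whose number is bounded independently of $d$, within which $\|\omega_j-\omega_l\|^2\le\eta/d$ and $|p_j-p_l|\le\eta$.

Let $j<l$ belong to one class. The pair $(u_j-u_l,\,m_j-m_l)/\sqrt2$ is feasible at step $j$. Its vector $\omega$ is $(\omega_j-\omega_l)/\sqrt2$, so its loss $\ell$ is at most $\kappa\eta/d$ for large $d$. Because $K((x-y)/\sqrt2)\ge K(x)K(y)$, the outliers contribute at least $b\langle B_j,B_l\rangle$ to its objective value. They contribute $bp_j$ to that of $(u_j,m_j)$. Optimality of $(u_j,m_j)$ gives
\begin{equation}
\ell_j\le\nu\big(p_j-\langle B_j,B_l\rangle\big)+\kappa\eta/d+2\xi. \label{eq:pair}
\end{equation}
Consider any $q$ indices from one class, and let $p$ be the least of their $p_j$. With sums and maxima over these indices, the Cauchy--Schwarz inequality gives
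\[
q^2p^2\le\Big\langle\sum_jB_j,\sum_jB_j\Big\rangle\le q+q^2\max_{j<l}\langle B_j,B_l\rangle .
\]
So some pair $j<l$ among them has $p_j-\langle B_j,B_l\rangle\le p-p^2+2\eta\le1/4+2\eta$. By \eqref{eq:pair}, fewer than $q$ indices in each class can violate
\[
\ell_j\le\nu(1/4+2\eta)+\kappa\eta/d+2\xi .
\]
These indices contribute $O(1/d)$ to the sum in \eqref{eq:total}. Hence
\[
\kappa\gamma\sin^2\theta\le d\nu(1/4+2\eta)+\kappa\eta+o(1).
\]
Letting $d\to\infty$ and then $\eta\to0$ gives $\liminf d\nu\ge4\kappa\gamma\sin^2\theta$. Together with \eqref{eq:spikeupper}, this shows that $d\,b_T(\theta)/a\to4\kappa\gamma\sin^2\theta$ and $d\,\Delta_T(\theta)/a\to\kappa\gamma\sin^2\theta$. Both limits in the theorem follow. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:maxmin}.} Let $V$ be a max--min solution for $Y_a\cup Y_b$, where $b\ge0$. With minima taken over unit vectors,
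\[
\min_VM+b\ge\min_VM_{Y_a\cup Y_b}\ge\min_{V_0}M_{Y_a\cup Y_b}\ge\min_{V_0}M .
\]
The space $V$ contains a unit vector $v$ with $v^\top\Lambda v\ge\gamma\sin^2\angle(V,V_0)$. Therefore
\[
b/a\ge g(\sigma^2)-g\big(\sigma^2+\gamma\sin^2\angle(V,V_0)\big)-2\xi .
\]
For $b=0$, this shows that the clean solution is at angle $o(1)$ from $V_0$. An error of at least $\theta$ thus requires $\angle(V,V_0)\ge\theta-o(1)$, and the same inequality gives the claim. \qed

\end{document}
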